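# Design and frequency limits of finite-dimensional differentiators: a quadratic law for high-frequency noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how well a differentiator with $d$ states can restrain high-frequency noise. The $n$-th derivative of a signal with bounded $(n+1)$-th derivative is estimated under bounded noise whose spectrum lies above an unknown frequency $\Omega$. The differentiator may be nonlinear, time-varying or discontinuous, but has no delays or state jumps. Let $\gamma_d$ be the supremum of the exponents for which the worst-case steady-state error can be $O(\Omega^{-\gamma})$. For $d\ge n+7$ we prove
$$\frac{2(n+1)}{(d+n+3)^2}\le 1-\gamma_d\le\frac{4(n+1)}{(d-n-5)^2}.$$
The right inequality comes from a new finite-time exact differentiator. A linear time-invariant filter needs about $d^2/4$ states or more to match its exponent, even when tuned to $\Omega$. We also prove that a differentiator in observer form can be robust to all noises with small $k$-fold integral if and only if it is allowed at least $k$ filter states. Thus the Levant–Livne filtering differentiator has minimal dimension in that class.

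## 1. Introduction

Measurement noise is often separated from the signal by its frequency rather than by its size. For linear differentiators, the resulting trade-off between accuracy and filter order is classical. A long-standing motivation for nonlinear differentiators is the hope of a better trade-off.

In [1], Levant constructed sliding mode differentiators of every order. They are exact in finite time, and their accuracy is expressed through the amplitude of the noise.

In [2], Wang and Lin studied a continuous variant of the first-order sliding mode differentiator. They argued by describing functions that it restrains high-frequency noise better, and they proposed optimizing differentiators by harmonic analysis. A describing function is an approximation for one sinusoid and one design. It does not show what is achievable.

In [3, 4], filtering differentiators were introduced. With $k$ additional states, they remain exact and tolerate large noises whose $k$-fold integral is small. With $d$ states in total, their guaranteed error under bounded noise above frequency $\Omega$ is $O(\Omega^{-1+(n+1)/d})$. To our knowledge, this is the best earlier rate for a finite-dimensional exact differentiator, and it was not known whether these states are necessary.

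In [5, 6], Seeber and Haimovich determined the optimal accuracy of causal exact differentiators. There the noise is restricted only in amplitude and the memory is unrestricted, so neither frequency nor dimension enters.

In this paper, the trade-off is studied over all differentiators described by finite-dimensional differential equations or Filippov inclusions. Errors are deterministic and worst-case, with a transient that is uniform over the inputs. There are three results.

1. An exact differentiator with $d\ge n+7$ states has error $O(\Omega^{-\gamma})$ with $1-\gamma\le4(n+1)/(d-n-5)^2$, without knowing the noise amplitude or frequency (Theorem 1).
2. No differentiator with $d$ states that is independent of $\Omega$ has $1-\gamma<2(n+1)/(d+n+3)^2$ (Theorem 2). In terms of dimension, the best gain over linear time-invariant filters is therefore quadratic.
3. In observer form, robustness to noises with small $k$-fold integral needs exactly $k$ filter states (Theorem 3).

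The design uses window estimates as in [7], adaptation of the window length as in [5], and Lepskii's principle of giving coarse estimates priority over fine ones [8]. The impossibility proofs use the Borsuk–Ulam theorem, as in the theory of continuous widths [9], and feedback rounding, as in sigma-delta modulation [10]. Their main step combines many small losses of memory into one hidden signal.

Section 2 gives the definitions, and section 3 reviews filtering and linear differentiators. Section 4 presents the new design. Section 5 constructs indistinguishable inputs, and section 6 derives the limits. Section 7 compares exponents, and section 8 concludes.

## 2. Preliminaries

An integer $n\ge1$ and numbers $L,N>0$ are fixed. We write $\lceil s\rfloor^p=|s|^p\operatorname{sgn}s$ and use $\|\cdot\|$ for the supremum norm. Unnumbered positive constants $c,C$ may change from line to line.

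**Definition 1:** A *signal* is a function $v_0\in C^n[0,\infty)$ such that $v_0^{(n)}$ is $L$-Lipschitz and $|v_0^{(i)}(0)|\le1$ for $i\le n$. The measurement is $v=v_0+\eta$, where $\eta$ is the noise.

**Definition 2:** A *differentiator with $d$ states* is a system
$$\dot x\in F(t,x,v(t)),\qquad y=H(t,x,v(t)),\qquad x(0)=x^0\in\mathbb R^d.\tag{1}$$
Here $F$ is upper semicontinuous with nonempty compact convex values, and $H$ is any function. For every locally bounded measurable $v$, all solutions must extend to $[0,\infty)$.

The differentiator is in *observer form with $m$ filter states* if $x=(z_0,\dots,z_n,w)$, $w\in\mathbb R^m$, and
$$\dot z_i=z_{i+1}+\varphi_i,\qquad(\varphi,\dot w)\in F(t,w,v-z_0),\qquad y=z_n+H(t,w,v-z_0),\tag{2}$$
where $0\le i\le n$ and $z_{n+1}=0$.

Discontinuous equations are included through their usual convexification [11]. Every system (1) can be put in the form (2) with $m=d$ by appending $z\equiv0$.

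**Example 1:** The differentiator of [2],
$$\dot z_0=z_1-k_1\lceil z_0-v\rfloor^{(\alpha+1)/2},\qquad\dot z_1=-k_2\lceil z_0-v\rfloor^{\alpha},$$
is in observer form with $n=1$ and $m=0$.

**Definition 3:** The error under a class $\mathcal N$ of noises is
$$E(\mathcal N)=\lim_{T\to\infty}\ \sup|y(t)-v_0^{(n)}(t)|,\tag{3}$$
where the supremum is over $t\ge T$, all signals, all $\eta\in\mathcal N$ and all solutions. Two classes are used.

- $\mathcal H(\Omega)$ consists of the measurable $\eta$ on $\mathbb R$ with $\|\eta\|\le N$ whose distributional Fourier transform vanishes on $(-\Omega,\Omega)$.
- $\mathcal I_k(\delta)$ consists of the locally bounded measurable $\eta$ having a $k$-fold primitive $\xi$ with $\|\xi\|\le\delta$ and $|\xi^{(i)}(0)|\le1$ for $i<k$.

A differentiator has *decay exponent* $\gamma$ if $E(\mathcal H(\Omega))=O(\Omega^{-\gamma})$ as $\Omega\to\infty$. The supremum of the decay exponents of differentiators with $d$ states is $\gamma_d$. These differentiators may depend on $n,L,N$, but not on $\Omega$.

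A differentiator has *filtering order* $k$ if $E(\mathcal I_k(\delta))\to0$ as $\delta\to0$.

A sinusoid of frequency $\omega$ and amplitude $\delta\omega^k$ has a $k$-fold primitive of amplitude $\delta$. Filtering order $k$ is thus a nonlinear counterpart of a roll-off of $20k$ dB per decade.

Fix a nonnegative $\psi\in C_c^\infty(0,1)$ with integral one. A *window of length $s$* is any translate $\psi_s$ of $s^{-1}\psi(\cdot/s)$. The first part of the next lemma is a form of Bohr's classical inequality.

**Lemma 1:** Every $\eta\in\mathcal H(\Omega)$ has successive primitives $\xi_1,\xi_2,\dots$ with $\|\xi_l\|\le C(l)N\Omega^{-l}$. For each fixed $b\in(0,1)$ and all sufficiently large $\Omega$,
$$\Big|\int\psi_s^{(n)}\eta\,dt\Big|\le Ls\qquad\text{for all }\eta\in\mathcal H(\Omega),\ s\ge\Omega^{-b}.\tag{4}$$

**Proof:** Let $\chi$ be smooth and even, zero near the origin, and one outside $(-1/2,1/2)$. Obtain $\xi_l$ by convolving $\eta$ with the kernel whose transform is $\chi(\omega/\Omega)(\mathrm i\omega)^{-l}$. This transform and its derivative are square integrable, so the kernel is integrable. Its $L^1$ norm is $C(l)\Omega^{-l}$ by scaling. Integration by parts bounds the left side of (4) by $CNs^{-n}(\Omega s)^{-l}$. Choose $l$ with $l(1-b)>b(n+1)$. ∎

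## 3. Problem statement: filtering and linear differentiators

### 3.1 Filtering differentiator

Let $k\ge1$, $P=k+n+1$ and $(X_1,\dots,X_P)=(w_1,\dots,w_k,z_0,\dots,z_n)$. The differentiator of [4] is
$$\dot X_i=X_{i+1}-\lambda_i\lceil w_1\rfloor^{1-i/P}-\mathbf 1_{\{i=k\}}v,\qquad1\le i\le P,\tag{5}$$
with $X_{P+1}=0$ and $X(0)=0$.

**Lemma 2** [1, 4, 12]: There are gains $\lambda_i>0$ and a constant $C$, depending only on $P$ and $L$, with the following property. For every $\delta\ge0$, uniformly over signals, noises in $\mathcal I_k(\delta)$ and solutions, $w_1$ is bounded on $[0,\infty)$, and after a finite time
$$|w_1|\le C\delta,\qquad|z_n-v_0^{(n)}|\le C\delta^{1/P}.\tag{6}$$

Indeed, the variables $w_i+\xi^{(i-1)}$ and $z_i-v_0^{(i)}$ satisfy the error equations of the differentiator of [1], with noise $\xi$ and bounded initial values. Uniformity follows from the homogeneous Lyapunov function of [12]. For $k=0$, the second estimate holds for the differentiator of [1] itself.

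By Lemma 1, $\mathcal H(\Omega)\subset\mathcal I_k(CN\Omega^{-k})$ for large $\Omega$. So (5), which has $d=P$ states, has decay exponent $1-(n+1)/d$.

### 3.2 Linear differentiators

A linear time-invariant filter does little better, even if it is redesigned for each $\Omega$.

**Proposition 1:** Let $d\ge n$. There is $c>0$ such that, for all large $\Omega$, every asymptotically stable linear time-invariant system with at most $d$ states satisfies
$$E(\mathcal H(\Omega))\ge c\,\Omega^{-1+(n+1)/(d+1)}.$$

**Proof:** Let $E>0$ be an upper bound for the error, and put $\omega_0=L/(2E)$. We may assume $\omega_0\ge2\max(1,L)$, since otherwise $E$ is bounded below by a constant.

A small multiple of $t^{n+1}$ is a signal, so the transfer function is $s^n+O(s^{n+1})$ at the origin. Write it as $s^np(s)/q(s)$ with $\deg p,\deg q\le d$.

The signals $L\omega^{-n-1}\sin\omega t$ give $|p/q|\ge1/2$ at the frequencies in $W_0=[\omega_0/2,\omega_0]$. The noises $N\sin\omega t$ give $|p/q|\le E/(N\Omega^n)$ at all frequencies above $\Omega$. In particular, $\omega_0<\Omega$ for large $\Omega$. With $W_1=[\Omega,2\Omega]$, equivalence of norms on polynomials gives
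$$\|q\|_{W_0}\le2\|p\|_{W_0}\le C\|p\|_{W_1}\le CE\Omega^{-n}\|q\|_{W_1}\le CE\Omega^{-n}(\Omega/\omega_0)^d\|q\|_{W_0}.$$
Hence $E^{d+1}\ge c\,\Omega^{n-d}$. ∎

Both designs fall short of exponent one by about $(n+1)/d$. The problem is whether this loss is unavoidable.

## 4. Multi-window exact differentiator

### 4.1 Design of the differentiator

The residual $w_1$ of (5) reveals an upper bound for its current error. If this bound is larger than the target accuracy, it locates the useful window length within a narrow logarithmic range. We cover that range by $J$ windows, at the cost of one state each.

Fix $k,J\ge1$ and put $\beta=(P/k)^{1/(J+1)}$. The following states are added to (5).

*Residual level.* Let
$$\dot\sigma=|w_1|-\lceil\sigma\rfloor^{P/(P+1)},\qquad\rho=|\sigma|^{1/(P+1)}.\tag{7}$$

*Clock and scale.* The states are $\theta$ and $\log\tau_0$. In a *work phase*, where $\lfloor\theta\rfloor$ is even, $\tau_0$ is constant and $\dot\theta=1/\tau_0$. In an *update phase*, where $\lfloor\theta\rfloor$ is odd,
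$$\dot\theta=\tau_0^{-1}+\tau_0^{-P},\qquad\frac{d\log\tau_0}{d\theta}=\begin{cases}\log2,&\rho>\tau_0,\\-\tau_0,&\rho<\tau_0.\end{cases}\tag{8}$$
A work phase followed by an update phase is a *cycle*.

*Windows.* For $1\le j\le J$, put $\tau_j=\tau_0^{\beta^j}$ and $\theta_j=\{\theta\}\tau_0/\tau_j$, where $\{\cdot\}$ is the fractional part. In update phases $\dot a_j=0$. In work phases,
$$\dot a_j=\begin{cases}-4\tau_j^{-1}\big(\lceil a_j\rfloor^{1/2}+\lceil a_j\rfloor^{3/2}\big),&\lfloor\theta_j\rfloor\equiv0\pmod3,\\(-1)^n\tau_j^{-n-1}\psi^{(n)}(\{\theta_j\})\,v,&\lfloor\theta_j\rfloor\equiv1\pmod3,\\0,&\lfloor\theta_j\rfloor\equiv2\pmod3.\end{cases}\tag{9}$$
Put $\chi_j=1$ in the third case of (9), and $\chi_j=0$ at all other times.

*Output.* Let $\operatorname{dz}(s)=\operatorname{sgn}(s)\min\{1,\max\{0,|s|-1\}\}$ and $\kappa_j=8^{J+1-j}L$. Let
$$\dot u=-\kappa_0\operatorname{dz}\Big(\frac{u-z_n}{C_2\tau_0}\Big)-\sum_{j=1}^J\kappa_j\chi_j\operatorname{dz}\Big(\frac{u-a_j}{3L\tau_j}\Big).\tag{10}$$
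The output $y$ is the projection of $u$ onto $[z_n-C_1\rho,\ z_n+C_1\rho]$. The constants $C_1,C_2$ are specified in the proof, and depend only on $n,k,L,\psi$.

All states start at zero, so $\tau_0(0)=1$. Their number is $d=k+J+n+5$.

### 4.2 Accuracy of the differentiator

**Theorem 1:** System (5), (7)–(10) is a time-invariant differentiator, independent of $N$ and $\Omega$.

(i) Without noise, $y=v_0^{(n)}$ after a finite time. Moreover, $E(\mathcal I_k(\delta))\le C\delta^{1/P}$.

(ii) For every $N$, the differentiator has every decay exponent
$$\gamma<\frac1\beta=\Big(\frac{k}{k+n+1}\Big)^{1/(J+1)}.\tag{11}$$

**Proof:** *Step 1: solutions and part (i).* We have $\sigma\ge0$, $\tau_0\le\max(1,\sup\rho)$ and $1/\tau_0\le1+\theta$. A work phase lasts $\tau_0$, so divergence of the harmonic series shows that only finitely many phases occur in finite time. The clock surfaces are crossed at positive speed, and the remaining equations cannot blow up. Hence Definition 2 is satisfied.

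Let $\eta\in\mathcal I_k(\delta)$. Where $\rho>0$,
$$\dot\rho=\frac{|w_1|-\rho^P}{(P+1)\rho^P}.\tag{12}$$
By Lemma 2, $\rho$ is uniformly bounded, and $\rho\le C\delta^{1/P}$ after a uniform finite time. This includes $\delta=0$. Since $|y-z_n|\le C_1\rho$, part (i) follows from (6).

Now fix $0<\gamma<1/\beta$ and let $\eta\in\mathcal H(\Omega)$ with $\Omega$ large. Put
$$\tau_+=\Omega^{-\gamma},\qquad\tau_-=\tau_+^\beta.$$
Since $\gamma\beta<1$, inequality (4) holds for all $s\ge\tau_-$.

After a uniform time, $\rho\le\bar\rho:=CN^{1/P}\Omega^{-k/P}<1$. While $\tau_0>\bar\rho$, each update phase raises $1/\tau_0$ by one, and cycles have uniformly bounded length. Thus $\tau_0\le\bar\rho$ after a further uniform time. For large $\Omega$, it follows that
$$\tau_J\le C\Omega^{-1/\beta}\le\tau_+,\qquad\text{each update phase lasts at most }\bar\rho^P\le\tau_+.\tag{13}$$
Below, $t$ is beyond a sufficiently large uniform time.

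*Step 2: the residual bounds the error.* Put $e=z_n-v_0^{(n)}$, so $|\dot e|\le\lambda_P+L$. We claim that
$$|e(t)|\le C_1\max\{\rho(t),\tau_-\}.\tag{14}$$
Let $s=\max\{\rho(t),\tau_-\}$. By (12), $\dot\rho\ge-1$, so $\rho\le2s$ on $[t-s,t]$. Integrating (7) gives
$$\frac1s\int_{t-s}^t|w_1|\le(1+2^P)s^P.$$
By Jensen's inequality, the mean of $|w_1|^{1-i/P}$ on this interval is at most $Cs^{P-i}$. Eliminating the intermediate states in (5) gives, in distributions,
$$e=w_1^{(P-1)}+\sum_{i=1}^{P-1}\lambda_i\big(\lceil w_1\rfloor^{1-i/P}\big)^{(P-1-i)}+\eta^{(n)}.$$
Test this identity against the window on $[t-s,t]$. Each term involving $w_1$ contributes at most $Cs$. By (4), the noise contributes at most $Ls$. The Lipschitz bound on $e$ now proves (14), with $C_1$ independent of $N$, $\Omega$ and $\gamma$.

Let $t'\le t$ be the last time at which $\rho\le\tau_0$. On $(t',t]$, the scale $\tau_0$ is nondecreasing and doubles whenever $\theta$ advances by two. Since $dt/d\theta\le\tau_0$, we get $t-t'\le4\tau_0(t)$. Applying (14) at $t'$ gives
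$$|e(t)|\le C_2\max\{\tau_0(t),\tau_-\},\qquad C_2=C_1+4(\lambda_P+L).\tag{15}$$

*Step 3: long windows are accurate.* The first line of (9) is a standard fixed-time reset. It brings any value to zero in time at most
$$\frac{\tau_j}4\int_0^\infty\frac{da}{a^{1/2}+a^{3/2}}=\frac\pi4\tau_j<\tau_j.$$
The second line then computes $(-1)^n\int\psi_{\tau_j}^{(n)}v$. Integration by parts and (4) give
$$|a_j-v_0^{(n)}(t)|\le3L\tau_j\qquad\text{if }\chi_j=1\text{ and }\tau_j\ge\tau_-.\tag{16}$$

*Step 4: an accurate estimate prevails.* Put $\varepsilon=u-v_0^{(n)}$ and $C_3=\max\{192C_2,9L\}$. Note that $L+\sum_{i>j}\kappa_i\le\kappa_j/7$.

Consider an interval on which $\varepsilon\ge C_3\tau_+$. By (15), $u-z_n\ge-C_2\tau_0$, so the first term of (10) is nonpositive. There are two kinds of cycles.

Suppose $\tau_0\le32\tau_+$ in the work phase. Then $\tau_0\le64\tau_+$ throughout the cycle, and (15) gives $u-z_n\ge2C_2\tau_0$. Hence $\dot\varepsilon\le-6\kappa_0/7\le-L$.

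Suppose instead that $\tau_0>32\tau_+$ in the work phase. By (13), there is a first index $j\ge1$ with $\tau_j\le\tau_+$. It satisfies $\tau_j=\tau_{j-1}^\beta>\tau_-$. By (16), the terms $1,\dots,j$ of (10) are nonpositive, and term $j$ equals $-\kappa_j\chi_j$. Therefore
$$\dot\varepsilon\le-\kappa_j(\chi_j-1/7).$$
On a part of the cycle of length $\Delta$, (13) gives $\int\chi_j\ge\Delta/3-2\tau_+$. The increment of $\varepsilon$ is thus at most $-\kappa_j(4\Delta/21-2\tau_+)$. Since $\kappa_j\ge8L$, this is at most $-L\Delta+2\kappa_0\tau_+$. For the whole cycle, where $\Delta>32\tau_+$, it is at most $-L\Delta$.

An interval meets at most two incomplete cycles. So on any interval of length $\Delta$ where $\varepsilon\ge C_3\tau_+$, the increment is at most $-L\Delta+4\kappa_0\tau_+$. The same argument applies to $-\varepsilon$. Also $|\varepsilon(0)|\le1$ and $|\dot\varepsilon|\le2\kappa_0$. Hence $|\varepsilon|\le(C_3+4\kappa_0)\tau_+$ after a uniform time.

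By (14), $v_0^{(n)}$ lies within $C_1\tau_-$ of the projection interval. Consequently
$$|y-v_0^{(n)}|\le|\varepsilon|+C_1\tau_-\le C\Omega^{-\gamma}.\qquad∎$$

## 5. Robustness analysis of an arbitrary differentiator

Two cases are treated together.

- **Case G:** a general system (1). Put $m=d$, $w=x$ and $r_0=1$.
- **Case O:** the observer form (2). Put $r_0=-n$.

Let $M=m+1$ and fix an integer $K\ge M$. For a function $g$ vanishing at early times, $I^ig$ denotes its $i$-fold integral if $i>0$, and its derivative of order $-i$ if $i\le0$. Constants in this section depend only on $n,m,K,L$ and fixed cutoff functions.

### 5.1 Pulses whose sign is forgotten

A *cell* is an interval $[t_-,t_-+h]$ with midpoint $t_*$. A *pulse* in this cell is a function
$$q=p+\pi\mathbf 1_{[t_*,\infty)}.$$
Here $p$ is $\psi(2(t-t_-)/h)$ times a polynomial of degree at most $m$. In case O, $\pi$ is a polynomial of degree at most $n$, and in case G it is zero.

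The *moments* of the pulse are $c_i=(I^iq)(t_*+)$ for $-n\le i\le K$. The moments $c_1,\dots,c_M$ determine $p$, and $c_{-n},\dots,c_0$ determine $\pi$. Thus $c_{r_0},\dots,c_M$ are coordinates on the space of pulses.

**Lemma 3:** Let a state be reachable at time $t_-$, and let $b_{r_0},\dots,b_M>0$. There is a pulse with $\max_{r_0\le i\le M}|c_i|/b_i=1$, together with solutions from this state for the inputs $p$ and $-p$, such that
$$w^+(t_*)=w^-(t_*).$$
In case O, these solutions also satisfy $z_i^+(t_*)-z_i^-(t_*)=2\pi^{(i)}(t_*)$ for $0\le i\le n$.

**Proof:** First suppose the right-hand side is single-valued and locally Lipschitz. The differences between the two sides of the required equalities form a continuous odd map of $q$. There are $M-r_0$ equalities, and the pulse space has dimension $M-r_0+1$. The Borsuk–Ulam theorem gives a zero on the unit sphere of the norm $\max|c_i|/b_i$.

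In general, treat the coefficients of $p$ as constant states. For pulses on this sphere, all solutions exist on $[t_-,t_*]$, and hence are bounded by some $R$ [11, §7]. We use two standard facts about upper semicontinuous maps with compact convex values [13, Chapter 1].

- There are locally Lipschitz functions whose graphs lie arbitrarily close to the graph of the map.
- As the distance tends to zero, bounded solutions of the approximating equations have a subsequence converging uniformly to a solution of the inclusion.

For sufficiently close approximations, no solution reaches norm $R+1$, since a limit of solutions stopped at that norm would contradict the bound $R$. Apply the first paragraph to each approximation. Then pass to a subsequence on which the pulses and both solutions converge. ∎

### 5.2 Hiding a signal

The differentiator decides which pulses it forgets, and its choice may change from cell to cell. We show that, at some time scale, these pulses can nevertheless be combined into a signal plus a high-frequency remainder.

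Let $B$ be a large integer and $A=B^2$. The construction has the following parameters:

- lengths $1\ge\ell_{r_0}>\dots>\ell_{M+1}$, with each ratio $\ell_r/\ell_{r+1}$ an integer multiple of $A^2$;
- weights $b_{r_0},\dots,b_M>0$, with $b_{r+1}=b_r\ell_{r+1}$;
- positive integers $\nu_{r_0},\dots,\nu_M$, with maximum $\bar\nu$.

Put
$$\Lambda_r=\frac{L(\ell_r/A)^{r+n}A\ell_{r+1}}{b_r},\qquad h=\frac{\ell_{M+1}}{2\bar\nu(M-r_0+1)},\qquad Q=b_Mh^{-M}.\tag{17}$$
For each index $r>-n$ we require
$$\nu_r\ge B(1+\Lambda_r),\qquad\text{and in case O also}\quad\nu_r\le3B\Lambda_r.\tag{18}$$

**Proposition 2:** There are constants $B,C$ and $c\le1$ with the following property. For all such parameters and every $T_0>0$, there exist

- an index $r\in\{r_0,\dots,M\}$ and a time $T\ge T_0$,
- a smooth signal $v_0$ with $\|v_0^{(n+1)}\|\le L/2$ and a function $\xi\in W^{K,\infty}(\mathbb R)$, both compactly supported in $[T_0,\infty)$,
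- a solution for the input $v_0+\xi^{(K)}$,

such that
$$\|\xi\|\le C\nu_rb_r\ell_{r+1}^{K-r},\qquad|y(T)-v_0^{(n)}(T)|\ge\begin{cases}c\,\ell_r,&r>-n,\\\nu_rb_r,&r=-n.\end{cases}\tag{19}$$
In case G, also $\|\xi^{(K)}\|\le C\nu_rQ$.

**Proof:** Until the last sentence of the proof, all constants are independent of $B$.

*Step 1: a reference input.* Apply zero input until $T_0$, and divide $[T_0,T_0+\ell_{r_0}]$ into cells of length $h$. We construct an input $\bar v$ and a solution one cell at a time.

In cell $j$, with midpoint $t_j$, take the pulse $q_j$ that Lemma 3 gives for the current state. Denote its moments by $c_{j,i}$. The *type* of the cell is the least $r$ with $|c_{j,r}|=b_r$. Replacing $q_j$ by $-q_j$ only exchanges the two solutions. We choose this sign so that the signs of $c_{j,r}$ alternate along the cells of each type $r$.

Let $\zeta_j$ be a cutoff at scale $h$, equal to one on the first two thirds of the cell and zero near its right end. On the cell put
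$$\bar\xi=\zeta_jI^Kq_j,\qquad\bar v=\bar\xi^{(K)}.$$
Follow the solution for $+p_j$ on the first half of the cell, and any solution on the second half. Set $\bar\xi=0$ outside the cells, and call the resulting output $\bar y$.

The numbers $b_ih^{-i}$ are nondecreasing in $i$, so they are at most $Q$. By scaling, $|I^iq_j|\le CQh^i$ on cell $j$ for $0\le i\le K$. Hence
$$\|\bar\xi\|\le CQh^K,\qquad\|\bar v\|\le CQ.\tag{20}$$

For a set $S$ of cells, consider the *flipped* input
$$v_S=\bar v-2\sum_{j\in S}q_j.$$
On the first half of each cell of $S$, use the other solution from Lemma 3. In case G, it rejoins the reference solution at the midpoint.

In case O, adding a polynomial of degree at most $n$ to $v$, and its derivatives to $z$, preserves solutions of (2). So each flip leaves $w$ and $v-z_0$ at their reference values after the midpoint, and shifts $z_i$ by $-2\pi_j^{(i)}$. These shifts add.

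In both cases, $v_S$ has a solution with
$$y_S(T)=\bar y(T)-2\sum_{j\in S}c_{j,-n}\tag{21}$$
at every cell boundary $T$ after the cells of $S$. The sum is zero in case G.

*Step 2: choice of scale.* We claim that there are an index $r$ and an interval $[t_0,t_0+\ell_r]$ such that each of its consecutive subintervals of length $\ell_{r+1}$ contains at least $2\bar\nu$ cells of type $r$.

Start with $r=r_0$ and the whole interval. If the property fails, pass to a subinterval where it fails and increase $r$ by one. If it failed for every $r$, we would obtain an interval of length $\ell_{M+1}$ with fewer than $2\bar\nu$ cells of each type. This contradicts the definition of $h$.

By alternation, each of these subintervals contains at least $\bar\nu$ cells of type $r$ with each sign. Write
$$\tau=\ell_r/A,\quad\ell=A\ell_{r+1},\quad\nu=\nu_r,\quad b=b_r,\quad\Lambda=\Lambda_r=L\tau^{r+n}\ell/b.$$
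Then $[t_0,t_0+\tau]$ consists of $\tau/\ell$ *blocks* of length $\ell$, each containing $A$ subintervals. Only cells of type $r$ will be flipped. The recursion for the weights, and the bound $|c_{j,i}|\le CQh^i$ for $i>M$, give for these cells
$$|c_{j,r}|=b,\qquad|c_{j,i}|\le\frac{b\,\tau^{i-r}}A\ \ (i<r),\qquad|c_{j,i}|\le\frac{Cb\,\ell^{i-r}}A\ \ (i>r).\tag{22}$$

*Step 3: tracking a signal by flips.* Suppose $r>-n$. Fix $\phi\in C_c^\infty(0,2)$ with $\|\phi^{(n+1)}\|\le L/2$ and $\phi^{(n)}(1)=\phi_*>0$. Put
$$v_0(t)=\tau^{n+1}\phi\Big(\frac{t-t_0}\tau\Big),\qquad T=t_0+\tau,\qquad g=-2\sum_{j\in S}q_j-v_0.$$
Thus $v_S=v_0+\bar v+g$. We choose $S$ in $[t_0,T]$ to keep the integrals of $g$ small.

For cell boundaries $t<t'$ and $-n\le i\le K$, Taylor's formula gives
$$I^ig(t')=\sum_{l=-n}^i\frac{(t'-t)^{i-l}}{(i-l)!}I^lg(t)-2\sum_{\substack{j\in S\\t<t_j<t'}}\sum_{l=-n}^i\frac{(t'-t_j)^{i-l}}{(i-l)!}c_{j,l}+R_i,\tag{23}$$
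where $|R_i|\le L(t'-t)^{i+n+1}$.

Let $Z_i=I^ig/(b\ell^{i-r})$ and $D=K-r+1$. At most $D\nu$ cells will be flipped in each block. For $i<r$, apply (23) from $t=t_0$ and use (22) and (18). At all cell boundaries up to $t_0+2\tau$,
$$|Z_i|\le C\Big(\frac\nu A+\Lambda\Big)\Big(\frac\tau\ell\Big)^{1+i-r}\le\frac{C\nu}B.\tag{24}$$

It remains to control $Z=(Z_r,\dots,Z_K)$. We show inductively that, in the maximum norm, $|Z|\le\nu/\sqrt B$ at block boundaries. Initially $Z=0$.

Let $Y$ be the value that $Z$ would have at the end of the next block if no cell in that block were flipped. The normalized remainder in (23) is at most $L\ell^{r+n+1}/b\le\Lambda$. So (24) and the induction hypothesis give $|Y|\le C\nu/\sqrt B$.

For $l=0,\dots,D-1$, select a subinterval of the block containing the point at distance $l\ell/D$ from its right end. These subintervals are distinct for large $B$. By (22) and (23), flipping one cell in subinterval $l$ changes the final value of $Z$ by
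$$-2\operatorname{sgn}(c_{j,r})V_l+O(1/A),\qquad V_l=\Big(\frac{(l/D)^i}{i!}\Big)_{i=0}^{D-1}.$$
The matrix $V$ with columns $V_l$ is a scaled Vandermonde matrix, so it is invertible. Let $\mu$ be an integer vector nearest to $V^{-1}Y/2$. For large $B$,
$$|\mu|\le C\nu/\sqrt B+1\le\nu.$$
We can therefore flip $|\mu_l|$ cells with the sign of $\mu_l$ in subinterval $l$. Since $\nu\ge B$, at the end of the block
$$|Z|\le C+C\nu/A\le C\nu/B\le\nu/\sqrt B$$
for large $B$. This completes the induction.

By (22), in case O,
$$\Big|2\sum_{j\in S}c_{j,-n}\Big|\le C\,\frac{\nu\tau}\ell\,\frac{b\tau^{-n-r}}A=\frac{CL\nu}{A\Lambda}\,\tau\le\frac{C\tau}B.$$
Take $B$ so large that this is at most $\phi_*\tau/2$. In case G the sum vanishes.

Now compare two experiments: input $\bar v$ with signal zero, and input $v_S$ with signal $v_0$. By (21), their errors at $T$ differ by at least $\phi_*\tau/2$. One of them has magnitude at least $\phi_*\tau/4$.

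*Step 4: the case $r=-n$.* Take $v_0=0$ and $T=t_0+\ell$. Flip $\nu$ cells of type $r$ with the same sign in the first block, and define $g$ as before. By (21), one of the two experiments has an error of magnitude at least $\nu b$.

*Step 5: bounds on the noise.* In both Steps 3 and 4, formulas (22) and (23) give
$$|I^ig|\le C\nu b\ell^{i-r},\qquad-n\le i\le K,$$
at all cell boundaries in $[t_0,T+\ell]$. For $0\le i\le K$, the same bound holds inside cells, with an additional term $CQh^i$ inside flipped cells.

Let $\zeta$ be a cutoff at scale $\ell$, equal to one until $T+\ell/2$ and zero after $T+\ell$. For the second experiment take $\xi=\bar\xi+\zeta I^Kg$. Then $v_0+\xi^{(K)}=v_S$ until after $T$, and
$$\|\xi\|\le C(\nu b\ell^{K-r}+Qh^K),\qquad\|\xi^{(K)}\|\le C(\nu b\ell^{-r}+Q).$$
For the first experiment take $\xi=\bar\xi$, which satisfies the same bounds by (20).

Since $K\ge M$, we have $Qh^K\le b\ell^{K-r}$. In case G, also $b\ell^{-r}\le bh^{-r}\le Q$. Fixing $B$ and absorbing the powers of $A$ into the constants proves the proposition. ∎

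## 6. Frequency limits of differentiators

### 6.1 The quadratic law

**Theorem 2:** For every $d\ge1$,
$$1-\gamma_d\ge\frac{2(n+1)}{(d+n+3)^2}.\tag{25}$$
For every $d\ge n+7$,
$$1-\gamma_d\le\frac{4(n+1)}{(d-n-5)^2}.\tag{26}$$

**Proof:** For (26), apply Theorem 1 with $k+(J+1)=d-n-4$, choosing $k\ge1$ and $J+1\ge2$ to differ by at most one. Then $k(J+1)\ge(d-n-5)^2/4$, and
$$1-\frac1\beta<\log\beta\le\frac{n+1}{k(J+1)}.\tag{27}$$

For (25), use Proposition 2 in case G, where $M=d+1$. Fix
$$0<\vartheta<\frac{2(n+1)}{d(d+3)},\qquad0<s<1,\qquad K\ge\max\{M,(n+2)/s\}.$$
Let $\epsilon\to0$ through values for which $\epsilon^{-\vartheta}$ is a multiple of $A^2$. Choose
$$\ell_r=\epsilon^{1+(r-1)\vartheta},\qquad b_1=L\ell_1^{n+1}\ell_2,\qquad\nu_r=2B.$$
Then $b_r\ge L\ell_r^{r+n}\ell_{r+1}$. Hence $\Lambda_r\le1$, and (18) holds. Moreover,
$$Q=C\ell_1^{n+1}\frac{\ell_2}{\ell_{M+1}}\prod_{i=2}^M\frac{\ell_i}{\ell_{M+1}}=C\epsilon^{\,n+1-\vartheta d(d+3)/2}\longrightarrow0.\tag{28}$$
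For every $T_0$, Proposition 2 gives an index $r$ and an error at least $c\ell_r$, with
$$\|\xi^{(K)}\|\le CQ,\qquad\|\xi\|\le CQ\ell_{r+1}^K.$$

This noise does not yet have an exact spectral gap. We transfer its low-frequency part to the signal. Put $\Omega=\ell_{r+1}^{-(1-s)}$. Let $\Phi$ be a real Schwartz function whose Fourier transform is one on $[-1,1]$, and let
$$\eta_0=\Omega\Phi(\Omega\,\cdot)*\xi^{(K)}.$$
Moving all derivatives onto the kernel gives
$$\|\eta_0^{(i)}\|\le CQ\ell_{r+1}^K\Omega^{K+i}\le CQ\ell_{r+1},\qquad0\le i\le n+1.$$
For small $\epsilon$, independently of $T_0$, the function $v_0+\eta_0$ is therefore a signal, and $\xi^{(K)}-\eta_0\in\mathcal H(\Omega)$. The input is unchanged, and the error is still at least $c\ell_r/2$.

For fixed $\epsilon$, some index $r$ occurs for arbitrarily large $T_0$. For the corresponding $\Omega$,
$$E(\mathcal H(\Omega))\ge\frac c2\ell_r\ge\frac c2\,\Omega^{-\Gamma/(1-s)},\qquad\Gamma=\frac{1+d\vartheta}{1+(d+1)\vartheta}.$$
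These frequencies tend to infinity as $\epsilon\to0$. Hence every decay exponent is at most $\Gamma/(1-s)$. Letting $s\to0$ and $\vartheta\to2(n+1)/(d(d+3))$ gives
$$1-\gamma_d\ge\frac{2(n+1)}{d(d+3)+2(n+1)(d+1)}\ge\frac{2(n+1)}{(d+n+3)^2}.\qquad∎$$

**Remark 1:** It is essential that $\Omega$ is unknown. If it is known, (4) shows that a single window of length $\Omega^{-\gamma}$ has error $O(\Omega^{-\gamma})$ for any $0<\gamma<1$. Theorem 2 measures the cost of serving all frequencies with finitely many states.

### 6.2 The maximal filtering order

When the noise amplitude is unrestricted, the design (5) is already optimal in its number of filter states.

**Theorem 3:** Let $k,m\ge0$ be integers. A differentiator in observer form with $m$ filter states and filtering order $k$ exists if and only if $k\le m$. In particular, no differentiator with $d$ states has filtering order greater than $d$.

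**Proof:** If $k\le m$, use (5), or the differentiator of [1] when $k=0$, and append $m-k$ idle states.

Suppose $k\ge m+1$ and $E(\mathcal I_k(\delta))\to0$. Use Proposition 2 in case O with $K=k$. With its constants, put $C'=C\max\{2,3ABL\}$.

Set $\ell_{-n}=1$. Choose the remaining lengths successively, with the required integer ratios, so small that
$$E\big(\mathcal I_k(C'\ell_{r+1})\big)<c\,\ell_r,\qquad-n\le r\le M.\tag{29}$$
Next choose $b_{-n}\le1$ so small that every $\Lambda_r\ge1$. Put
$$\nu_{-n}=\lceil1/b_{-n}\rceil,\qquad\nu_r=\lceil2B\Lambda_r\rceil\quad(r>-n).$$
Then (18) holds. Furthermore, $1\le\nu_{-n}b_{-n}\le2$, and $\nu_rb_r\le3ABL\ell_{r+1}$ for $r>-n$.

Since $r\le M\le k$ and $k+n\ge1$, formula (19) gives $\|\xi\|\le C'\ell_{r+1}$ and an error at least $c\ell_r$ in every case. Some index $r$ occurs for arbitrarily large $T_0$, which contradicts (29).

The last assertion follows by putting (1) in observer form with $m=d$. ∎

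**Remark 2:** Example 1 has $m=0$. No choice of $\alpha$ or gains gives it filtering order one, and neither does any other pair of injection functions allowed by Definition 2. Additional states are necessary for this property.

## 7. Comparison of decay exponents

The table evaluates the preceding formulas for the first derivative, $n=1$. The pairs $(k,J)$ are $(3,3)$, $(7,7)$ and $(17,17)$.

| States $d$ | Filtering differentiator, guaranteed | Tuned linear time-invariant filter, at most | New design, threshold (11) | Any differentiator, at most (25) |
|---|---|---|---|---|
| 12 | 0.833 | 0.846 | 0.880 | 0.984 |
| 20 | 0.900 | 0.905 | 0.969 | 0.993 |
| 40 | 0.950 | 0.951 | 0.994 | 0.998 |

To guarantee the exponents of the new design, the filtering differentiator would need 17, 65 and 325 states. In general, (27) and Proposition 1 show that, for large $\Omega$, the new design is more accurate than every stable linear time-invariant filter with fewer than $k(J+1)$ states.

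These comparisons are asymptotic. The gains in (10) grow exponentially with $J$, and the clock runs faster as the noise vanishes. No advantage at moderate frequencies or under sampling is claimed.

## 8. Conclusion

Under bounded noise above an unknown frequency, the best decay exponent of a differentiator with $d$ states is $1-\Theta(d^{-2})$, and a finite-time exact differentiator attains this order. Linear time-invariant filters lose at least order $d^{-1}$. Under noises restricted only through an iterated integral, the filtering order of an observer-form differentiator cannot exceed its number of filter states.

Two gaps remain. The asymptotic constant in the quadratic law is located only between $2(n+1)$ and $4(n+1)$. Outside observer form, the least dimension for filtering order $k$ is located only between $k$ and $k+n+1$.

## References

[1] A. Levant, Higher-order sliding modes, differentiation and output-feedback control, *Int. J. Control* 76 (2003) 924–941.

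[2] X. Wang, H. Lin, Design and frequency analysis of continuous finite-time-convergent differentiator, arXiv:1103.4286 (2011).

[3] A. Levant, X. Yu, Sliding-mode-based differentiation and filtering, *IEEE Trans. Automat. Control* 63 (2018) 3061–3067.

[4] A. Levant, M. Livne, Robust exact filtering differentiators, *Eur. J. Control* 55 (2020) 33–44.

[5] R. Seeber, H. Haimovich, Optimal robust exact differentiation via linear adaptive techniques, *Automatica* 148 (2023); arXiv:2111.12638.

[6] R. Seeber, H. Haimovich, Deterministically optimal robust exact differentiators of arbitrary order, arXiv:2609.15564 (2026).

[7] M. Mboup, C. Join, M. Fliess, Numerical differentiation with annihilators in noisy environment, *Numer. Algorithms* 50 (2009) 439–467.

[8] O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.* 35 (1990) 454–466.

[9] R. DeVore, R. Howard, C. Micchelli, Optimal nonlinear approximation, *Manuscripta Math.* 63 (1989) 469–478.

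[10] I. Daubechies, R. DeVore, Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order, *Ann. of Math.* 158 (2003) 679–710.

[11] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

[12] E. Cruz-Zavala, J. A. Moreno, Levant's arbitrary-order exact differentiator: a Lyapunov approach, *IEEE Trans. Automat. Control* 64 (2019) 3034–3039.

[13] J.-P. Aubin, A. Cellina, *Differential Inclusions*, Springer, 1984.
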